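# Optimal Deterministic Designs for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the index space of a multi-index regression can be estimated from a deterministic design. For $m$ indices and a link with two bounded derivatives, the known structure adaptive methods have the rate $n^{-1/2}$ if $m\le3$, and $n^{-2/m}$ up to logarithms if $m\ge4$. We construct a design and an estimator with risk of order $n^{-\min(1/2,\,1/4+1/m)}$ for every $m$, uniformly over index spaces. We also prove that no deterministic design and no estimator can do better. The two bounds agree up to constants, and we obtain matching bounds for every Hölder smoothness $s>1$.

*Key words and phrases.* Multi-index model, index space, fixed design, minimax rate, structural adaptation, Whitney extension.

## 1. Introduction

Consider the regression model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
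with centered errors and nonrandom, not necessarily distinct, points $X_i$ of the cube $Q=[-1,1]^d$. The regression function has the multi-index form
$$f(x)=g(Tx),\tag{1.2}$$
where $T$ is an $m\times d$ matrix with orthonormal rows and $1\le m<d$. Both $g$ and $T$ are unknown, while $m$ is known. The target is the index space $\mathcal I=\operatorname{Im}T^\top$, or equivalently the projector $\Pi=T^\top T$.

Hristache, Juditsky, Polzehl and Spokoiny (2001), henceforth HJPS, proved that $\Pi$ can be estimated at the rate $n^{-1/2}$ if $m\le3$, the link has bounded second derivatives, and the design is regular in certain elliptic windows. Dalalyan, Juditsky and Spokoiny (2008), henceforth DJS, obtained the risk bound $n^{-2/(3\vee m)}\log n+(\log n/n)^{1/2}$ under similar conditions. They remark that the first logarithm can be dropped for $m>3$. To our knowledge this is the strongest published result for (1.1). If the design may be chosen, one can also use finite differences, as in Fornasier, Schnass and Vybíral (2012) and Tyagi and Cevher (2014). Replicated differences with step $n^{-1/4}$ give the rate $n^{-1/4}$ for every $m$.

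Most other methods are analyzed under a random design, among them those of Li (1991) and Xia, Tong, Li and Zhu (2002). Yuan, Xu, Kpotufe and Hsu (2023) reach $n^{-1/2}$ for all $m$ when the design density is known. Such a guarantee averages over the draw of the design, with $f$ fixed beforehand. In (1.1) a single set of points must serve all functions $f$.

We find the best rate that such a set can deliver. For links of smoothness $s>1$ it is $n^{-\kappa}$, where
$$\kappa=\min\Big\{\frac12,\ \max\Big(\frac{s-1}{2s}+\frac1m,\ \frac{2s}{2s+m}\Big)\Big\}.\tag{1.3}$$
In the setting $s=2$ of HJPS and DJS, this reads
$$\inf_{X_1,\dots,X_n}\ \inf_{\widehat\Pi}\ \sup_f\ \mathbf E\|\widehat\Pi-\Pi\|\ \asymp\ \begin{cases}n^{-1/2},&m\le4,\\ n^{-1/4-1/m},&m\ge5.\end{cases}$$
For every $m\ge5$ this is faster, by a power of $n$, than both $n^{-2/m}$ and $n^{-1/4}$. The gain requires a clustered design, which we construct. The lower bound holds for all designs, so the root-$n$ theorem of HJPS cannot be extended, uniformly in $f$, to any $m\ge5$.

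The same estimator applies to any given design. Under a weakened form of the earlier design conditions it has risk $O(n^{-1/2})$ for $m\le4$, with no logarithm and with only two moments for the errors.

Section 2 explains the ideas informally. Sections 3 and 4 define the estimator and the design. The theorems are stated in Section 5 and discussed in Section 6. The appendices contain the proofs.

## 2. Basic ideas

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or multilinear form. The set of orthogonal projectors of rank $m$ in $\mathbb R^d$ is $\mathcal P_m$, and $e_1,\dots,e_d$ is the standard basis.

Fix $s>1$, and put $\ell=\lceil s\rceil-1$ and $\nu=\min(s-1,1)$. For a function $G$ on a Euclidean space let
$$\|G\|_{(s)}=\max\Big\{\max_{1\le j\le\ell}\sup_x\|D^jG(x)\|,\ \sup_{x\ne y}\frac{\|D^\ell G(x)-D^\ell G(y)\|}{|x-y|^{s-\ell}}\Big\}.$$
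Let $\mathcal G$ be the set of functions on $\mathbb R^d$ with $\|G\|_{(s)}\le1$. For $G\in\mathcal G$ and any matrix $B$,
$$|\nabla G|\le1,\qquad|\nabla G(x)-\nabla G(y)|\le|x-y|^\nu,\qquad\|G\circ B\|_{(s)}\le(1\vee\|B\|)^s.\tag{2.1}$$

### 2.1. Equivalent representation

For $P\in\mathcal P_m$ and $0<\rho\le1$ put
$$A_{P,\rho}=P+\rho(I-P).$$
If $\|P-\Pi\|\le\rho$, then $f(x)=G(A_{P,\rho}x)$ for a function $G$ that is as smooth as $f$, up to a constant factor. Moreover $\nabla f(x)=A_{P,\rho}\nabla G(A_{P,\rho}x)$. Any error in estimating $\nabla G$ is therefore multiplied by $\rho$ in the directions of $\ker P$. It follows that estimating $\nabla G$ at a few points, to a small *constant* accuracy, is enough to halve the distance to $\Pi$.

This is a version of the structural adaptation principle of Hristache, Juditsky and Spokoiny (2001) and HJPS. In place of kernel weights we use weights of least variance under a worst-case bias constraint, as in Donoho (1994). These take advantage of whatever geometry the design has.

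### 2.2. Gradient estimation

The informative observations come in pairs that are close along $\mathcal I$ and far apart across it. Suppose there are $M$ disjoint pairs at distance $h$ along $\mathcal I$ and $r$ across it. Suppose also that each point comes with a small block of neighbors, so that the offset $h$ can be removed by polynomial interpolation. The averaged difference quotient then has an error of order
$$\frac{h^s+M^{-1/2}}{r}.$$
If $n$ points are scattered in a ball of radius $r$, one expects $M\asymp\min\{n,\,n^2(h/r)^m\}$ for every $\mathcal I$. Optimizing over $h$ and $r\le1$ gives (1.3). Earlier work corresponds to $r\asymp1$. For $s=2$ and $m\ge5$ the best radius is $r\asymp n^{1/m-1/4}$, which tends to zero.

Close pairs, and the exponent $2s/(2s+m)$, are known from functional estimation under random design; see Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Close pairs with a polynomial correction are used for variance estimation by Dobriban, Mukherjee, Robins and Wang (2026) and Aronow and Lopatto (2026).

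### 2.3. Why no design does better

Given the design, draw $\mathcal I$ at random. A pair at distance $r$ is then $h$-close along $\mathcal I$ with probability $O((h/r)^m)$, wherever it was placed. This small-ball estimate is familiar from the study of generic projections; see Hunt and Kaloshin (1999). We show that close pairs are the only obstacle to hiding a tilt of $\mathcal I$: up to an error that they control, the tilt can be reproduced on the design by a smooth change of the link.

## 3. Estimation procedure

The inputs are $s$, $m$, a number $\gamma\in(0,1]$ and a finite set $\mathcal S\subset Q$ of *sites* at which gradients are estimated.

### 3.1. Weights and nets

For $a=(a_1,\dots,a_n)$ with $a_i\in\mathbb R^d$, a matrix $A$ and a site $t$, define
$$\operatorname{bias}(a;A,t)=\sup_{G\in\mathcal G}\Big|\sum_{i=1}^na_iG(AX_i)-(\nabla G)(At)\Big|.$$
The sublevel sets of this function of $a$ are closed and convex. Put
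$$b=2^{-2s-1}\gamma/48,\qquad\rho_k=2^{-k},\qquad k(n)=\lceil\log_2n\rceil.$$
For each $k$ fix a maximal subset $\mathcal N_k$ of $\mathcal P_m$ whose pairwise distances exceed $\gamma\rho_k/2$. Every element of $\mathcal P_m$ is within $\gamma\rho_k/2$ of $\mathcal N_k$.

### 3.2. The algorithm

Choose any $P_0\in\mathcal N_0$. For $k=0,\dots,k(n)-1$, set $A=A_{P_k,\rho_k}$ and perform the following steps.

1. For each site $t$, let $a(t)$ minimize $\sum_i|a_i|^2$ subject to $\operatorname{bias}(a;A,t)\le2^{s+1}b$. If the constraint cannot be met, put $a(t)=0$.
2. Compute $\hat\beta_t=A\sum_ia_i(t)Y_i$.
3. Let $P_{k+1}$ minimize $\max_{t\in\mathcal S}|(I-P)\hat\beta_t|$ over all $P\in\mathcal N_{k+1}$ with $\|P-P_k\|\le2\rho_k$. Break ties by a fixed ordering.

The estimator is $\widehat\Pi=P_{k(n)}$.

The criterion in Step 3 is taken from DJS. Rounding to a net is the discretization device of Le Cam (1986). It lets us reuse the data at every step without losing a logarithm.

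## 4. Choice of the design

Let $\mathcal S$ be a finite subset of the interior of $Q$ such that each point of $Q$ is within $\gamma^{1/\nu}$ of $\mathcal S$. Fix $\eta\in(0,1/4]$ with
$$5\sqrt d\,\eta^\nu\le b/2\qquad\text{and}\qquad t+(\ell+2)\eta\,Q\subset Q\quad\text{for all }t\in\mathcal S.\tag{4.1}$$
Neither $\mathcal S$ nor $\eta$ depends on $n$. Put
$$\Xi=\{0,\dots,\ell\}^d,\qquad N=\Big\lfloor\frac{n}{|\mathcal S|\,(2|\Xi|+d+1)}\Big\rfloor,$$
and choose $\tau$ and $r$ from the table.

| Range of $m$ | $\tau$ | $r$ | $\kappa$ |
|---|---|---|---|
| $m\le2s$ | $N^{-1/m}$ | $\eta$ | $\frac12$ |
| $m>2s$ and $m\ge\frac{2s}{s-1}$ | $N^{-1/m}$ | $\eta N^{1/m-1/(2s)}$ | $\frac{s-1}{2s}+\frac1m$ |
| $2s<m<\frac{2s}{s-1}$ | $N^{-2/(2s+m)}$ | $\eta$ | $\frac{2s}{2s+m}$ |

The last column agrees with (1.3). Indeed, each term of the inner maximum is at least $1/2$ exactly when $m\le2s$, and the first minus the second has the sign of $(m-2s)((s-1)m-2s)$. The third row occurs only for $s<2$.

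Set $h=r\tau$ and $M=N^2\tau^m$. In all three rows $M$ is a positive power of $N$, and
$$M\le N,\qquad h^s\le M^{-1/2},\qquad r\sqrt M=\eta N^{\kappa}.\tag{4.2}$$

**Lemma 4.1.** *There is a constant $c>0$ such that, for large $n$, some set $\mathcal U$ of at most $2N$ points in the unit ball has the following property. For every $P\in\mathcal P_m$ and every unit vector $v\in\ker P$, the set $\mathcal U$ contains at least $cM$ disjoint pairs $(u,u')$ with*
$$|P(u'-u)|\le\tau,\qquad|u'-u-v|\le\eta.$$

The proof shows that a uniform Poisson sample of mean size $N$ has this property with probability tending to one. Fix one such set $\mathcal U$.

The **clustered design** contains, for each site $t$:

- one observation at each point of the block $t+ru+h\Xi$, for every $u\in\mathcal U$;
- $N$ observations at each of the points $t,\ t+\eta e_1,\dots,t+\eta e_d$.

Coinciding points are observed separately. This uses at most $n$ points, all in $Q$ by (4.1). Any remaining observations are placed arbitrarily.

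## 5. Main results

### 5.1. Assumptions

**Assumption 1 (Errors).** The $\varepsilon_i$ are centered and uncorrelated, with variances at most $\sigma^2$.

By *Gaussian errors* we mean independent $\mathcal N(0,\sigma^2)$ errors with $\sigma>0$.

**Assumption 2 (Link function).** The function $f$ has the form (1.2) and belongs to $\mathcal G$.

Any other bound on $\|f\|_{(s)}$ reduces to this one by rescaling the responses.

**Assumption 3 (Identifiability).** For every unit vector $v\in\mathcal I$, $\max_{t\in\mathcal S}|v^\top\nabla f(t)|\ge\gamma$.

To compare designs we need a class that refers neither to the design nor to the sites. Let $\mathcal F$ consist of the functions that satisfy Assumption 2 and
$$\max_{x\in Q}|v^\top\nabla f(x)|\ge2\gamma\qquad\text{for every unit }v\in\mathcal I.$$
By (2.1), every $f\in\mathcal F$ satisfies Assumption 3 with the sites of Section 4. For a design $\mathbf X=(X_1,\dots,X_n)$ and Gaussian errors, the minimax risk is
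$$R(\mathbf X)=\inf_{\widetilde\Pi}\ \sup_{f\in\mathcal F}\ \mathbf E\|\widetilde\Pi-\Pi\|.$$

Below, $c$, $C$ and $C_1$ are positive constants whose values may change from line to line. They depend only on $d,s,\gamma,\sigma,|\mathcal S|$ and, where these occur, $\eta$ and $C_0$.

### 5.2. The optimal rate

**Theorem 5.1.** *Let $s>1$ and $1\le m<d$, and let Assumption 1 hold. On the clustered design, for all large $n$,*
$$\sup_{f\in\mathcal F}\mathbf E\|\widehat\Pi-\Pi\|\le Cn^{-\kappa}.$$

**Theorem 5.2.** *Let $s>1$, $1\le m<d$ and $\gamma\le1/(36d)$. For all large $n$ and every design $\mathbf X\in Q^n$,*
$$R(\mathbf X)\ge cn^{-\kappa}.$$
*Consequently $\inf_{\mathbf X}R(\mathbf X)\asymp n^{-\kappa}$.*

**Remark 5.1.** HJPS also measure the error by $\|\mathcal R^*(I-\widehat\Pi)\|_2$, where $\|\cdot\|_2$ is the Frobenius norm and the rows of $\mathcal R^*$ span $\mathcal I$. This quantity is at most $\|\mathcal R^*\|_2\|\widehat\Pi-\Pi\|$, so our upper bounds apply to it.

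### 5.3. Other designs

We first consider designs of the kind studied by HJPS and DJS. In the next assumption $h,r_0\in(0,1]$ are free parameters.

**Assumption 4 (Windows).** For each site $t$ there is a set $J$ of at least $n/C_0$ indices with $|X_i-t|\le b/2$ for $i\in J$. For each of the two matrices $S=r_0^{-1}I$ and $S=h^{-1}\Pi+I-\Pi$ there are numbers $\omega_{ij}\ge0$, $i\in J$, $j\le n$, with the following properties. Writing $Z_{ij}=S(X_j-X_i)$, we have $\omega_{ij}=0$ whenever $|Z_{ij}|>C_0$, and
$$\sum_j\omega_{ij}=1,\qquad\sum_{i\in J}\omega_{ij}\le C_0,\qquad\mathcal V_i:=\sum_j\omega_{ij}\binom1{Z_{ij}}\binom1{Z_{ij}}^{\!\top}\succeq C_0^{-1}I.$$

**Theorem 5.3.** *Let $s=2$. There is a constant $r^*>0$ such that Assumptions 1–4 with $n^{-1/4}\le r_0\le r^*$ imply*
$$\mathbf E\|\widehat\Pi-\Pi\|\le C(n^{-1/2}+h^2).$$
*If the errors are Gaussian and $h\le n^{-1/4}$, then for all $z\ge1$,*
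$$\mathbf P\big(\|\widehat\Pi-\Pi\|>Czn^{-1/2}\big)\le Ce^{-cz^2}+Ce^{-c\sqrt n}.$$

**Remark 5.2.** With the tuning recommended in HJPS and DJS, their conditions imply Assumptions 3 and 4.

Their identifiability conditions give $n^{-1}\sum_i(v^\top\nabla f(X_i))^2\ge\lambda>0$ for unit $v\in\mathcal I$. Put $\gamma=\sqrt\lambda/2$ and split $Q$ into $K$ cells of diameter at most $b/2$. Place a site in each cell that contains at least $\lambda n/(2K)$ design points. The other cells contribute at most $\lambda/2$ to the average. Hence $|v^\top\nabla f(t)|\ge\sqrt{\lambda/2}-b/2\ge\gamma$ at some site.

For $\omega_{ij}$ take their normalized kernel weights, with the ideal window matrix, at the first and at the last iteration. These two matrices agree with ours up to bounded and boundedly invertible factors. Here $r_0\asymp n^{-1/(4\vee d)}$, while $h=n^{-1/3}$ in HJPS and $h=n^{-1/(3\vee m)}$ in DJS.

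Thus Theorem 5.3 gives root-$n$ risk for $m\le4$. It does not use their conditions on intermediate windows, perturbed windows or the derivative of the kernel.

Some condition on the design is necessary. On a regular grid the worst-case rate depends on $d$, even for a single index.

**Proposition 5.1.** *Let $\mathbf X=K^{-1}\mathbb Z^d\cap Q$ for a large integer $K$, so that $n=(2K+1)^d$, and let $\gamma\le1/(36d)$. Then $R(\mathbf X)\asymp n^{-\min(1/2,\,s/d)}$ for every $m<d$. This rate is attained by $\widehat\Pi$ with the sites of Section 4.*

### 5.4. A bound for an arbitrary design

All the upper bounds follow from one result. Define
$$V(\rho)=\max_{t\in\mathcal S}\ \min\Big\{\sum_i|a_i|^2:\ \operatorname{bias}(a;A_{\Pi,\rho},t)\le b\Big\},\qquad\min\emptyset=\infty.$$

**Theorem 5.4.** *Under Assumptions 1–3, for every design,*
$$\mathbf E\|\widehat\Pi-\Pi\|\le\frac1n+C\sum_{k\ge0}\rho_k\min\{1,V(\rho_k)\}.\tag{5.1}$$
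*Suppose in addition that, for some $\Delta\ge1/n$,*
$$V(\rho)\le\Delta^2\rho^{-2}+\Delta\qquad\text{whenever }\Delta\le\rho\le1.\tag{5.2}$$
*Then $\mathbf E\|\widehat\Pi-\Pi\|\le C\Delta$. For Gaussian errors and $z\ge1$ we then also have*
$$\mathbf P\big(\|\widehat\Pi-\Pi\|>10z\Delta\big)\le Ce^{-cz^2}+Ce^{-c/\Delta}.$$

## 6. Conclusions and outlook

For a twice differentiable link, the best deterministic design gives the rate $n^{-1/2}$ up to four indices and $n^{-1/4-1/m}$ beyond. A single procedure attains this rate, the minimax rate on the grid, and the earlier rates without their logarithms.

The improvement for $m\ge5$ is not available on designs with an evenly spread projection. Suppose that for some $T$ the points $TX_i$ are at mutual distance at least $h\le1$. Then Lemmas A.2 and A.3, with $\delta=ch^s$ and all $\chi_i=0$, give $R(\mathbf X)\ge ch^s$. For $s=2$ and $h\asymp n^{-1/m}$ this is the rate $n^{-2/m}$ of DJS.

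Our procedure has two drawbacks compared with that of HJPS. It needs a smoothness bound and the identifiability constant $\gamma$. Its weights also solve a convex problem with infinitely many constraints, and we make no claim about practical performance. Adaptation to these inputs, and the dependence of the constants on $d$, are not studied here.

## Appendix A. Proofs

### A.1. One-step improvement

**Proposition A.1.** *Let Assumptions 1–3 hold. Fix $k$ and a nonrandom $P\in\mathcal N_k$ with $\|P-\Pi\|\le\rho_k$. Let $P^+$ be the output of Steps 1–3 started from $P_k=P$. Then*
$$\mathbf P(\|P^+-\Pi\|>\rho_{k+1})\le CV(\rho_k).$$
*For Gaussian errors this probability is also at most $C\exp\{-c/V(\rho_k)\}$.*

**Proof.** Write $\rho=\rho_k$ and $A=A_{P,\rho}$. We may assume $V(\rho)<\infty$. By Lemma B.1, the matrix $B=AA_{\Pi,\rho}^{-1}$ and its inverse have norm at most 2.

Fix a site $t$, and take weights $a$ with $\operatorname{bias}(a;A_{\Pi,\rho},t)\le b$ and $\sum|a_i|^2\le V(\rho)$. If $G\in\mathcal G$, then $2^{-s}G\circ B\in\mathcal G$, and hence
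$$\Big|\sum_ia_iG(AX_i)-B^\top(\nabla G)(At)\Big|\le2^sb.$$
The weights $(B^\top)^{-1}a_i$ are therefore feasible in Step 1. It follows that $\sum_i|a_i(t)|^2\le4V(\rho)$.

Put $G_f=f\circ A^{-1}=f\circ(\Pi A^{-1})$. Lemma B.1 and (2.1) give $\|G_f\|_{(s)}\le2^s$. Also $\nabla f(t)=A(\nabla G_f)(At)$. Thus
$$\hat\beta_t=\nabla f(t)+A(\mu_t+\zeta_t),\qquad|\mu_t|\le2^{2s+1}b=\gamma/48,\qquad\zeta_t=\sum_ia_i(t)\varepsilon_i,$$
with $\mathbf E|\zeta_t|^2\le4\sigma^2V(\rho)$. Let $\Omega$ be the event $\max_t|\zeta_t|\le\gamma/48$. Its complement satisfies the two asserted bounds, by Chebyshev's inequality and by the Gaussian tail bound applied to each coordinate. It remains to show that $\|P^+-\Pi\|\le\rho/2$ on $\Omega$.

For a competitor $P'$ in Step 3,
$$\|(I-P')A\|\le\|(I-P')P\|+\rho\le3\rho.$$
On $\Omega$, its criterion therefore differs from $D(P')=\max_t|(I-P')\nabla f(t)|$ by at most $3\rho\gamma/24=\gamma\rho/8$. Some $P^*\in\mathcal N_{k+1}$ has $\|P^*-\Pi\|\le\gamma\rho/4$, and this $P^*$ is a competitor. By Lemma B.2,
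$$\gamma\|P^+-\Pi\|\le D(P^+)\le D(P^*)+\gamma\rho/4\le\gamma\rho/2.\qquad\square$$

### A.2. Proof of Theorem 5.4

Let $E_k$ be the event that $\|P_k-\Pi\|\le\rho_k$ and $\|P_{k+1}-\Pi\|>\rho_{k+1}$. By a volume comparison, at most $(1+4/\gamma)^{d^2}$ points of $\mathcal N_k$ lie within $\rho_k$ of $\Pi$. A union bound over these nonrandom points shows that $\mathbf P(E_k)$ satisfies both bounds of Proposition A.1, with a larger $C$.

Iteration $j$ moves the projector by at most $2\rho_j$. Hence
$$\|P_k-\Pi\|\le\rho_k\quad\Longrightarrow\quad\|\widehat\Pi-\Pi\|\le5\rho_k.\tag{A.1}$$
We always have $\|P_0-\Pi\|\le1=\rho_0$. If no $E_k$ occurs, the final error is thus at most $\rho_{k(n)}\le1/n$. Therefore
$$\mathbf E\|\widehat\Pi-\Pi\|\le1/n+5\sum_k\rho_k\mathbf P(E_k),$$
which gives (5.1). Under (5.2), the terms of the sum in (5.1) with $\rho_k<\Delta$ add up to at most $2\Delta$, and the others to at most $4\Delta$.

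For the deviation bound we may assume $z\Delta<1$. Choose $j$ with $z\Delta\le\rho_j<2z\Delta$. Then $0\le j\le\log_2(1/\Delta)\le k(n)$. By (A.1), an error above $10z\Delta$ forces one of $E_0,\dots,E_{j-1}$ to occur. For $k<j$ we have $V(\rho_k)\le4^{k-j}z^{-2}+\Delta$, so
$$\mathbf P(E_k)\le C\exp(-c4^{j-k}z^2)+C\exp(-c/\Delta).$$
Sum over $k<j$, and absorb the factor $\log_2(1/\Delta)$ by decreasing $c$. $\square$

### A.3. Proof of Theorem 5.1

**Proof of Lemma 4.1.** Let $\mathcal U$ be a homogeneous Poisson process on the unit ball with mean size $N$. Take $n$ so large that $\tau\le\eta$.

First fix $(P,v)$. The ball of radius $1/4$ about the origin of $\operatorname{Im}P$ contains at least $c\tau^{-m}$ disjoint balls $W_j$ of radius $\tau/4$. The sets
$$D_j^\pm=\{u:\ Pu\in W_j,\ |(I-P)u\mp v/2|\le\eta/8\}$$
are pairwise disjoint and lie in the unit ball. Their common volume is a constant multiple of $\tau^m$. Since $N\tau^m\le1$ by (4.2), each of them meets $\mathcal U$ with probability at least $cN\tau^m$, independently of the others.

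The number of $j$ for which both $D_j^-$ and $D_j^+$ meet $\mathcal U$ is thus binomial, with mean at least $2c_1M$ for some constant $c_1>0$. By Chernoff's inequality it is at least $c_1M$, except with probability $e^{-c_1M/4}$. These indices give disjoint pairs $(u,u')$ whose differences $y=u'-u$ satisfy
$$|Py|\le\tau/2,\qquad|y-v|\le\tau/2+\eta/4.$$

The set of admissible $(P,v)$ has a net of at most $(C/\tau)^{d^2+d}$ admissible elements, with accuracy $\tau/8$ in each component. This size is polynomial in $N$, while $M$ is a positive power of $N$. With probability tending to one, the preceding conclusion therefore holds at every net point and $|\mathcal U|\le2N$.

For a general $(P,v)$, use the pairs of a neighboring net point. Since $|y|\le2$, they satisfy $|Py|\le\tau/2+\tau/4\le\tau$ and $|y-v|\le\tau/2+\eta/4+\tau/8\le\eta$. $\square$

The next lemma turns a pair into a difference quotient.

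**Lemma A.1.** *Let $A=A_{\Pi,\rho}$ and let $v$ be a unit vector. Let $z$ satisfy $|z-v|\le\eta$ and $Az=\mu z$ with $\mu\in\{1,\rho\}$. Suppose that $0<r\le\eta$, $h>0$, $|x-t|\le\eta$ and $|x+rz-x'|\le\sqrt d\,h$. Then there are numbers $\lambda_\xi$ with $|\lambda_\xi|\le C$ such that, for all $G\in\mathcal G$,*
$$\Big|\frac{\sum_{\xi\in\Xi}\lambda_\xi G(A(x'+h\xi))-G(Ax)}{\mu r}-v^\top(\nabla G)(At)\Big|\le4\eta^\nu+\frac{Ch^s}{\rho r}.$$

**Proof.** Let $\lambda_\xi$ be the tensor Lagrange basis polynomials of the grid $\Xi$, evaluated at $(x+rz-x')/h$. These numbers are bounded, and they reproduce polynomials of degree at most $\ell$. Expand $G\circ A\in\mathcal G$ to order $\ell$ at $x'$. This shows that the sum over $\xi$ is within $Ch^s$ of $G(A(x+rz))$.

By the mean value theorem,
$$G(A(x+rz))-G(Ax)=\mu r\,z^\top\nabla G(y)$$
for some $y$ with $|y-At|\le3\eta$. By (2.1), $z^\top\nabla G(y)$ is within $\eta+(3\eta)^\nu\le4\eta^\nu$ of $v^\top(\nabla G)(At)$. $\square$

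We now bound $V(\rho)$ for the clustered design. Fix $\Pi$, $\rho$ and a site $t$, and put $A=A_{\Pi,\rho}$. We construct weights for the components of $(\nabla G)(At)$ in $\mathcal I$ and in $\mathcal I^\perp$ separately.

*The component in $\mathcal I$.* The function $F=G\circ A$ lies in $\mathcal G$, and $\Pi\nabla F(t)=\Pi(\nabla G)(At)$. The vector
$$\Pi\sum_{j=1}^de_j\,\frac{F(t+\eta e_j)-F(t)}{\eta}$$
approximates this component within $\sqrt d\,\eta^\nu$. Spread each coefficient evenly over the $N$ replicates. The sum of the squared weights is then at most $C/N$.

*The component in $\mathcal I^\perp$.* Let $v$ run through an orthonormal basis of $\mathcal I^\perp$. For each pair $(u,u')$ that Lemma 4.1 provides for $(\Pi,v)$, apply Lemma A.1 with
$$x=t+ru,\qquad x'=t+ru',\qquad z=(I-\Pi)(u'-u),\qquad\mu=\rho.$$
Its hypotheses hold because $|z-v|\le|u'-u-v|\le\eta$ and $|x+rz-x'|=r|\Pi(u'-u)|\le h$. Average the quotients over the pairs, and multiply the average by $v$. There are at least $cM$ pairs, and they use disjoint blocks. The sum of the squared weights is therefore at most $C/(M\rho^2r^2)$.

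Add all the components. By (4.1) and (4.2), the resulting weights satisfy
$$\operatorname{bias}(a;A,t)\le5\sqrt d\,\eta^\nu+\frac{Ch^s}{\rho r}\le\frac b2+\frac{C}{\rho r\sqrt M},\qquad\sum_i|a_i|^2\le\frac{C}{\rho^2r^2M}.$$
Thus (5.2) holds for every $\Pi$ with $\Delta=C_1/(r\sqrt M)$, if $C_1$ is large enough. By (4.2), $\Delta\asymp n^{-\kappa}$. Theorem 5.4 completes the proof. $\square$

### A.4. Proof of Theorem 5.2

Put $\alpha=1/(4\sqrt d)$, and let $\Phi$ be the standard normal distribution function. We first reduce the lower bound to an approximation problem.

**Lemma A.2.** *Let $\gamma\le1/(36d)$, and let $T$ have orthonormal rows $\theta_1^\top,\dots,\theta_m^\top$. Let $\theta_0$ be a unit vector orthogonal to $\theta_2,\dots,\theta_m$, with $0\le\theta_0^\top\theta_1\le1/2$. Let $0<\delta\le1/2$, and let $\varphi:\mathbb R^m\to\mathbb R$ satisfy $\|\varphi\|_{(s)}\le\gamma$. Then*
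$$R(\mathbf X)\ge\frac\delta2\,\Phi\Big(-\frac{\Gamma}{2\sigma}\Big),\qquad\text{where}\quad\Gamma^2=\sum_i\big(\varphi(TX_i)-\alpha\delta\,\theta_0^\top X_i\big)^2.$$

**Proof.** For $\theta$ orthogonal to $\theta_2,\dots,\theta_m$ with $1\le|\theta|\le\sqrt2$, put
$$F_\theta(x)=\alpha\Big(\theta^\top x+\sum_{k=2}^m\cos(\theta_k^\top x)\Big).$$
Every derivative of $F_\theta$ of positive order has norm at most $\alpha\sqrt{m+1}\le1/4$. Hence $\|F_\theta\|_{(s)}\le1/2$.

Let $v=v_1\theta/|\theta|+\sum_{k\ge2}v_k\theta_k$ be a unit vector. At the points $0$ and $\theta_k$, $k\ge2$, of $Q$, the function $v^\top\nabla F_\theta$ takes the values $\alpha|\theta|v_1$ and $\alpha(|\theta|v_1-v_k\sin1)$. If all of these are at most $\alpha L$ in absolute value, then every coordinate of $v$ is at most $3L$ in absolute value. Therefore
$$\max_Q|v^\top\nabla F_\theta|\ge\frac{\alpha}{3\sqrt m}\ge\frac1{12d}\ge3\gamma.$$

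Since $1\le|\theta_1+\delta\theta_0|\le\sqrt2$, both functions
$$f_0=F_{\theta_1}+\varphi\circ T\qquad\text{and}\qquad f_1=F_{\theta_1+\delta\theta_0}$$
belong to $\mathcal F$. The unit vector along $\theta_1+\delta\theta_0$ is at distance at least $\delta\sqrt{3/8}$ from $\operatorname{Im}T^\top$. Hence the two projectors are at least $\delta/2$ apart.

The two mean vectors of the data are at distance $\Gamma$, so the densities $p_0,p_1$ of the data satisfy $\int\min(p_0,p_1)=2\Phi(-\Gamma/(2\sigma))$. By the triangle inequality, the two risks of any estimator add up to at least $(\delta/2)\int\min(p_0,p_1)$. $\square$

We use the following case of Whitney's extension theorem; see Stein (1970), Chapter VI, Theorem 4. Let $E\subset\mathbb R^m$ be finite, and let $y:E\to[-\vartheta,\vartheta]$ satisfy $|y(w)-y(w')|\le\vartheta|w-w'|^s$ on $E$. Then $y$ has an extension $\varphi$ to $\mathbb R^m$ with $\|\varphi\|_{(s)}\le C_W\vartheta$, whose derivatives of orders $1,\dots,\ell$ vanish on $E$. The constant $C_W$ depends only on $m$ and $s$. By Taylor's formula,
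$$|\varphi(w)-y(w')|\le C_W\vartheta|w-w'|^s,\qquad w\in\mathbb R^m,\ w'\in E.\tag{A.2}$$

The key step is a version for data that violate the hypothesis of this theorem. The error at each point is controlled by the violations involving that point alone.

**Lemma A.3.** *Let $w_1,\dots,w_n\in\mathbb R^m$ and $y_1,\dots,y_n\in[-\vartheta,\vartheta]$. Put*
$$\chi_i=\max_j\ |y_i-y_j|\,\mathbf 1\{|y_i-y_j|>\vartheta|w_i-w_j|^s\}.$$
*There is a function $\varphi$ with $\|\varphi\|_{(s)}\le C_W\vartheta$ and $|\varphi(w_i)-y_i|\le(C_W+1)\chi_i$ for every $i$.*

**Proof.** By the definition of $\chi_i$,
$$|y_i-y_j|\le\max\{\chi_i,\ \vartheta|w_i-w_j|^s\}\qquad\text{for all }i,j.\tag{A.3}$$
Go through the indices in increasing order. Keep $i$ if $\vartheta|w_i-w_j|^s>\chi_i$ for all previously kept $j$, and discard it otherwise.

The kept points are distinct, and by (A.3) they satisfy the hypothesis of the extension theorem. Let $\varphi$ be the extension. It makes no error at a kept point.

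If $i$ is discarded, some kept $j$ has $\vartheta|w_i-w_j|^s\le\chi_i$. Then $|y_i-y_j|\le\chi_i$ by (A.3), and $|\varphi(w_i)-y_j|\le C_W\chi_i$ by (A.2). $\square$

Now fix any design. Lemma A.2 with $\varphi=0$ and $\delta=n^{-1/2}$ has $\Gamma\le1/4$. Hence
$$R(\mathbf X)\ge cn^{-1/2}.\tag{A.4}$$
This proves the theorem for $m\le2s$.

Let $m>2s$. Put $\delta=n^{-\kappa}$ and $\vartheta=\gamma/C_W$. Draw an orthonormal frame $\theta_0,\dots,\theta_m$ from the rotation invariant distribution, and set
$$w_i=TX_i,\qquad y_i=\alpha\delta\,\theta_0^\top X_i,\qquad q_{ij}=\alpha\delta|X_i-X_j|.$$
Then $|y_i-y_j|\le q_{ij}\le\delta$, and $|y_i|\le\delta/4\le\vartheta$ for large $n$. The numbers $\chi_i$ of Lemma A.3 satisfy
$$\chi_i^2\le\frac1n+\sum_{j:\,q_{ij}>n^{-1/2}}q_{ij}^2\,\mathbf 1\{\vartheta|T(X_i-X_j)|^s<q_{ij}\}.$$

For a fixed unit vector $x$, the variable $|Tx|^2$ has the beta distribution with parameters $m/2$ and $(d-m)/2$. Thus $\mathbf P(|Tx|\le u)\le Cu^m$ for all $u>0$. The expectation of the $j$th summand is therefore at most
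$$Cq_{ij}^2\Big(\frac{q_{ij}^{1/s}}{|X_i-X_j|}\Big)^m\le C\delta^mq_{ij}^{\,p},\qquad p=2+\frac ms-m.$$
The function $q\mapsto q^p$ is monotone, so on $[n^{-1/2},\delta]$ it is bounded by $n^{-p/2}+\delta^p$. This bound does not involve the design. Summing over $i$ and $j$ gives
$$\begin{aligned}\mathbf E\sum_i\chi_i^2&\le1+Cn^2\delta^m\big(n^{-p/2}+\delta^p\big)\\&=1+C\big(\delta\,n^{\frac{s-1}{2s}+\frac1m}\big)^m+C\big(\delta\,n^{\frac{2s}{2s+m}}\big)^{\frac{2s+m}{s}}.\end{aligned}$$
For $m>2s$, the number $\kappa$ is the larger of the two exponents of $n$ in the brackets. Both brackets are thus at most one.

Hence some frame has $\sum_i\chi_i^2\le C$. For this frame, Lemma A.3 gives a function $\varphi$ with $\|\varphi\|_{(s)}\le\gamma$ and $\Gamma\le C$. Lemma A.2 then yields $R(\mathbf X)\ge c\delta$. The last assertion of the theorem follows from this bound and Theorem 5.1. $\square$

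### A.5. Proof of Theorem 5.3

Fix a site $t$ with its index set $J$, and put $A=A_{\Pi,\rho}$. Let $S$ be either matrix of Assumption 4. Let $l_{ij}\in\mathbb R^d$ consist of the last $d$ coordinates of $\omega_{ij}\mathcal V_i^{-1}\binom1{Z_{ij}}$. Then
$$\sum_jl_{ij}=0,\qquad\sum_jl_{ij}Z_{ij}^\top=I,\qquad|l_{ij}|\le C\omega_{ij}.$$
The averages $l_j=|J|^{-1}\sum_{i\in J}l_{ij}$ satisfy $|l_j|\le C/n$, so $\sum_j|l_j|^2\le C/n$.

The matrix $H=AS^{-1}$ is symmetric, and $A(X_j-X_i)=HZ_{ij}$. Expanding $G\in\mathcal G$ to first order at each $AX_i$ gives
$$\Big|\sum_jl_jG(AX_j)-H\bar G\Big|\le C\|H\|^2,\qquad\bar G=|J|^{-1}\sum_{i\in J}(\nabla G)(AX_i).\tag{A.5}$$
By (2.1), $|\bar G-(\nabla G)(At)|\le b/2$.

For the first matrix $S$ we have $H=r_0A$; call its weights $l_j^{(1)}$. For the second we have $H=h\Pi+\rho(I-\Pi)$; call its weights $l_j^{(2)}$. By (A.5), the weights
$$a_j=r_0^{-1}\Pi\,l_j^{(1)}+\rho^{-1}(I-\Pi)\,l_j^{(2)}$$
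satisfy, for some $C_1\ge1$,
$$\operatorname{bias}(a;A,t)\le\frac b2+C_1\Big(r_0+\frac{h^2}{\rho}+\rho\Big),\qquad\sum_j|a_j|^2\le\frac{C}{nr_0^2}+\frac{C}{n\rho^2}.$$
Put $\rho^*=b/(6C_1)$. This bias is at most $b$ if $r^*\le\rho^*$ and $h^2/\rho^*\le\rho\le\rho^*$.

For $\rho>\rho^*$ use $a_j=r_0^{-1}A^{-1}l_j^{(1)}$ instead. Its bias is at most $b/2+Cr_0/\rho^*$, which is at most $b$ if $r^*$ is small enough. The sum of its squared weights is at most $C/(nr_0^2)$.

Since $1/(nr_0^2)\le n^{-1/2}$, condition (5.2) holds with $\Delta=C(n^{-1/2}+h^2)$. Both assertions now follow from Theorem 5.4. $\square$

### A.6. Proof of Proposition 5.1

*Upper bound.* Fix a site $t$. Let $v$ run through an orthonormal basis formed from bases of $\mathcal I$ and $\mathcal I^\perp$, and let $v'$ be a point of $K^{-1}\mathbb Z^d$ nearest to $\eta v$. There are at least $cn$ grid points $x$ with $|x-t|\le\eta$. For each of them apply Lemma A.1 with $z=v$, $r=\eta$, $h=1/K$ and $x'=x+v'$. For large $K$, all points involved belong to the design, by (4.1).

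Average the quotients over $x$, multiply by $v$, and sum over $v$. For a fixed $v$, each design point is used at most $|\Xi|+1$ times. The resulting weights therefore have bias at most $b/2+CK^{-s}/\rho$, and $\sum_i|a_i|^2\le C/(n\rho^2)$. Theorem 5.4 applies with $\Delta=C(n^{-1/2}+K^{-s})$.

*Lower bound.* Fix a smooth function $\psi$ of period one with $\psi(y)=y$ for $|y|\le1/4$. Put $L=|Ke_1+e_d/4|$, and take
$$\theta_0=e_d,\qquad\theta_1=(Ke_1+e_d/4)/L,\qquad\theta_k=e_k\ \ (2\le k\le m),\qquad\varphi(w)=4\alpha\delta\,\psi(Lw_1).$$
At a grid point $x$ the number $Kx_1$ is an integer, so
$$\varphi(Tx)=4\alpha\delta\,\psi(Kx_1+x_d/4)=\alpha\delta x_d.$$
Thus $\Gamma=0$ in Lemma A.2. Also $\|\varphi\|_{(s)}\le C\delta L^s\le\gamma$ if $\delta=cK^{-s}$ with $c$ small. Hence $R(\mathbf X)\ge cK^{-s}$. Together with (A.4), this proves the claim. $\square$

## Appendix B. Some matrix inequalities

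**Lemma B.1.** *Let $P,\Pi\in\mathcal P_m$ with $\|P-\Pi\|\le\rho\le1$, and put $B=A_{P,\rho}A_{\Pi,\rho}^{-1}$. Then $\|B\|$, $\|B^{-1}\|$ and $\|\Pi A_{P,\rho}^{-1}\|$ are all at most 2.*

**Proof.** The difference $A_{P,\rho}-A_{\Pi,\rho}=(1-\rho)(P-\Pi)$ has norm at most $\rho$. The inverses of both matrices have norm $1/\rho$. Hence $\|B-I\|\le1$ and $\|B^{-1}-I\|\le1$. Finally, $\Pi=\Pi A_{\Pi,\rho}$ gives $\Pi A_{P,\rho}^{-1}=\Pi B^{-1}$. $\square$

**Lemma B.2.** *Under Assumptions 2 and 3, every $P\in\mathcal P_m$ satisfies*
$$\gamma\|P-\Pi\|\le\max_{t\in\mathcal S}|(I-P)\nabla f(t)|\le\|P-\Pi\|.$$

**Proof.** For projectors of equal rank, $\|(I-P)\Pi\|$ and $\|P-\Pi\|$ both equal the sine of the largest principal angle. Call this number $\delta$. The upper bound follows because $\nabla f(t)\in\mathcal I$ and $|\nabla f(t)|\le1$.

If $\delta>0$, take unit singular vectors $y$ and $v\in\mathcal I$ with $y^\top(I-P)\Pi=\delta v^\top$. Then $|(I-P)\nabla f(t)|\ge\delta|v^\top\nabla f(t)|$ at every site, and Assumption 3 gives the lower bound. $\square$
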